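# The Iterated Prisoner's Dilemma: Optimal Good Strategies and Their Global Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akin showed that a good strategy for the iterated Prisoner's Dilemma is locally stable against non-agreeable memory-one competitors. We ask whether some good strategy wins from every initial state, using long term average payoffs. For each positive error rate at which the game remains a Prisoner's Dilemma, we construct one good strategy which, under the replicator dynamics, goes to fixation from any positive share against any finite collection of bounded memory strategies. A companion strategy never earns less than the population average in any such population. Both use unbounded memory, and this is necessary. When the competitors' memory and a positive initial share are prescribed, a finite automaton suffices for fixation. The results on the two unbounded strategies extend, with or without errors, to a class of *forgetful* competitors, with convergence to full cooperation in place of fixation. When $2P\le T+S$, we characterize the strategies that are never below average among forgetful competitors.

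## 1. The Iterated Prisoner's Dilemma

In each round two players, X and Y, choose between cooperation $c$ and defection $d$. We allow errors: each intended play is reversed, independently, with probability $\epsilon$, where $0\le\epsilon<\frac12$. Both players see the resulting outcome, one of $cc,cd,dc,dd$, and are paid according to it. The game is symmetric and its payoffs are scaled to lie in $[0,1]$.

Let $R,S,T,P$ be the expected payoffs to X when the *intended* plays are $cc,cd,dc,dd$. We assume
$$T>R>P>S\qquad\text{and}\qquad 2R>T+S. \tag{1.1}$$
For $\epsilon=0$ these are the usual conditions, and they persist for small $\epsilon$.

A *strategy* assigns to each finite history of outcomes a probability of intending $c$. It has *memory $r$* if, after the first $r$ rounds, this probability depends only on the last $r$ outcomes. It has *bounded memory* if it has memory $r$ for some $r$. A *payoff pair* $(s_X,s_Y)$ for two strategies is any limit point, as $n\to\infty$, of the expected average payoffs over the first $n$ rounds. By (1.1),
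$$s_X+s_Y\le 2R. \tag{1.2}$$

A memory-one plan is a vector $\mathbf p=(p_1,p_2,p_3,p_4)$, with *Press-Dyson vector* $\tilde{\mathbf p}=\mathbf p-(1,1,0,0)$. When $\epsilon=0$, every limit distribution of outcomes is orthogonal to $\tilde{\mathbf p}$, whatever the opponent does (Theorem 1.3 of Akin [1], credited there to [9]). This is the source of the zero-determinant strategies of Press and Dyson [13].

Following [1], call a strategy for X *of Nash type* if it earns $R$ against itself and $s_Y\le R$ against every strategy. Call it *good* if, in addition, $s_Y=R$ implies $s_X=R$. Akin's definition, made for memory-one plans, requires the plan to be *agreeable*, that is, $p_1=1$. We have replaced this by its long run counterpart, the payoff $R$ in self-play.

For the evolutionary problem, let strategy $0$ compete with strategies indexed by a finite set $\mathcal J$, and put $\mathcal I=\{0\}\cup\mathcal J$. For each pair $i,j\in\mathcal I$ fix a payoff pair $(A_{ij},A_{ji})$. Our results hold for every such choice. For a frequency vector $\pi$ write $A_{i\pi}=\sum_j\pi_jA_{ij}$ and $A_{\pi\pi}=\sum_i\pi_iA_{i\pi}$. The replicator equations of Taylor and Jonker [16] are
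$$\frac{d\pi_i}{dt}=\pi_i(A_{i\pi}-A_{\pi\pi}). \tag{1.3}$$

Akin proves that a good strategy is a local attractor when no competitor is agreeable ([1], Theorem 4.7). He obtains global convergence among zero-determinant strategies whose slopes have one sign, and shows that it fails when both signs occur (Theorem 4.11 and Proposition 4.12). However, the definition of a good strategy leaves X much freedom in how to treat each opponent. *Is there a best way to use this freedom, and does it win from every initial state?*

The classical results are discouraging. Boyd and Lorberbaum [3] and García and van Veelen [8] show that stability fails when arbitrary mutants are admitted. Bendor and Swistak [2] show that, with patient players, a strategy needs at least half of the population to be safe against all others.

The closest positive results are numerical. Yi, Baek and Choi [17] found a memory-two strategy that displaces a collection of memory-one rivals from most initial states. Lee, Harper and Fryer [11] simulated a learner that invades many memory-one residents, one resident type at a time, by adjusting to its estimated share of the population.

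A single resident type can be invaded by imitating it, as in Robson's secret handshake [14]. A mixed population is harder. Its members may profit by accommodating opponents who then earn more than $R$, and a strategy of Nash type cannot do this. We will see that what X gives up in this way is always repaid elsewhere, provided that no competitor reacts irreversibly.

A *routine* of length $n$ is a pure rule for $n$ consecutive rounds which uses only the outcomes observed since it began. Distances between payoff pairs are in the maximum norm.

**Definition 1.1** A strategy for Y is *forgetful* if there are a convex polygon $C$ (possibly a segment or a point), an integer $h\ge1$ and a constant $K$ such that the following hold for each positive multiple $n$ of $h$.

- **(F1)** After any history whose length is a multiple of $h$, and however X plays, the expected average payoff pair over the next $n$ rounds is within $K/n$ of $C$.
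- **(F2)** For each $z\in C$, X has a routine of length $n$ which, after every such history, brings this pair within $K/n$ of $z$.

Thus $C$ is the closure of the set of payoff pairs available against Y. For $(a,b)\in C$, the opponent receives $a$ and Y receives $b$.

**Proposition 1.2** *The following strategies are forgetful.*

*(a) For $\epsilon>0$, every memory $r$ strategy. Here $h=1$, and (F2) holds with a constant depending only on $r$ and $\epsilon$.*

*(b) For $\epsilon=0$, every memory $r$ strategy with all probabilities in $(0,1)$, and every memory-one strategy whose Press-Dyson vector has at least two nonzero entries. Again $h=1$.*

*(c) Every strategy that restarts every $h$ rounds, discarding the earlier history.*

For example, $TFT$, $AllC$, $AllD$ and $Pavlov$ are forgetful. Without errors, $Grim=(1,0,0,0)$ is not.

For $0\le\kappa\le1$ put
$$g(a,b)=(b-R)-\kappa(a-R). \tag{1.4}$$
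For $0<\kappa<1$ the line $g=0$ is the one enforced by a complier strategy [9], [1]. We will enforce only $g\le0$. By always defecting, X obtains a point of $C$ with
$$a\ge P\ge b,\qquad\text{and so}\qquad g(a,b)\le-(1-\kappa)(R-P). \tag{1.5}$$
Hence $C\cap\{g\le0\}$ is nonempty. Let $z_\kappa(Y)$ be its point with the largest $a$, with ties broken by the smallest $b$.

**Definition 1.3** A strategy for X is *$\kappa$-optimal* if

1. $g(s_X,s_Y)\le0$ against every strategy, forgetful or not;
2. it earns $R$ against itself;
3. its only payoff pair against a forgetful Y is $z_\kappa(Y)$.

By (1.2), the first condition gives $R-s_Y\ge\kappa(R-s_X)\ge\kappa(s_Y-R)$. So a $\kappa$-optimal strategy is of Nash type, and it is good when $\kappa>0$. When $\kappa=1$ it never earns less than its opponent. When $\kappa=0$ it earns, against each forgetful opponent, at least as much as any strategy of Nash type.

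**Theorem 1.4** *For each $\kappa\in[0,1]$ there is a pure $\kappa$-optimal strategy.*

The strategy uses only the history of the current match and knows nothing about the population.

Call strategy $0$ *superior* if $A_{0\pi}\ge A_{\pi\pi}$ for every finite set $\mathcal J$ of forgetful strategies and every $\pi$. Its share then never falls, even if the other players keep switching among forgetful strategies.

**Theorem 1.5** *(a) Every $0$-optimal strategy is superior.*

*(b) Assume $2P\le T+S$. A strategy is superior iff it earns $R$ against itself and each of its payoff pairs against each forgetful Y satisfies*
$$s_Y\le R\quad\text{and}\quad s_X\ge U(Y):=\max\{a-(P-b)^+:(a,b)\in C,\ b\le R\}. \tag{1.6}$$

*(c) If $\epsilon=0$, then no good strategy is superior.*

So the difference between Nash type and good matters here: a good strategy may have to lose ground for a time. The optimal ones recover. Call $j\in\mathcal J$ a *friend* if $A_{0j}=A_{j0}=R$.

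**Theorem 1.6** *Let strategy $0$ be $\kappa$-optimal, with $0\le\kappa\le1$, and let $\mathcal J$ index finitely many forgetful strategies. If $\pi_0(0)>0$, then $\pi_0(t)$ is bounded away from zero, $A_{\pi\pi}\to R$, and $\pi_j(t)\to0$ for every $j\in\mathcal J$ that is not a friend.*

*If $\epsilon>0$ and the competitors have bounded memory, then $\pi_0(t)\to1$.*

There is a version with finitely many states which tolerates perturbation of the payoffs.

**Theorem 1.7** *Given $\epsilon>0$, $r\ge1$ and $\delta>0$, there are $\eta>0$ and a pure strategy $0$ which restarts periodically, and so is a finite automaton, with the following property. For every finite set of memory $r$ competitors, $\pi_0(0)\ge\delta$ implies $\pi_0(t)\to1$. This remains true if each entry of the payoff matrix is changed by at most $\eta$.*

We prove Proposition 1.2 and Theorem 1.4 in the next two sections, using familiar ideas from Markov decision processes and learning. The population inequalities, which are the main new step, are in Sections 4 and 5.

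## 2. Forgetful Strategies and Their Polygons

We will twice use Hoffman's bound [10]: if a finite system of linear inequalities has a solution, then the distance from any point to the solution set is at most a constant times the largest violation at that point.

**Proof of Proposition 1.2:** For (a) and (b), call a list $\sigma$ of the last $r$ outcomes a *state*. The first $r$ rounds of the game change total payoffs by at most $r$, so we may ignore them. A state $\sigma$ and an intended play $\alpha$ of X determine transition probabilities $p(\sigma'|\sigma,\alpha)$ and an expected payoff pair $u(\sigma,\alpha)$.

As in Derman [6], let $Q$ be the polytope of distributions $x$ on the pairs $(\sigma,\alpha)$ such that
$$\sum_\alpha x(\sigma',\alpha)=\sum_{\sigma,\alpha}x(\sigma,\alpha)\,p(\sigma'|\sigma,\alpha)\quad\text{for all }\sigma'. \tag{2.1}$$
Put $u(x)=\sum x(\sigma,\alpha)u(\sigma,\alpha)$ and $C=u(Q)$. For the expected frequencies over $n$ rounds, the difference between the two sides of (2.1) telescopes and has absolute value at most $1/n$. Hoffman's bound gives (F1).

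Let $x$ be a vertex of $Q$, and let $\Sigma$ be the set of states to which it gives positive weight. By (2.1), no transition from the support of $x$ leaves $\Sigma$. On this support the only constraints are the normalization and the equations indexed by $\Sigma$, whose sum is trivial. Their rank is at most $|\Sigma|$.

Since $x$ is a vertex, it is the unique solution on its support, and that support has at most $|\Sigma|$ elements. So $x$ selects one play at each state of $\Sigma$ and is the unique stationary distribution of the resulting chain on $\Sigma$. This chain is therefore irreducible.

Suppose that X can reach $\Sigma$ from every state with positive probability. At each state outside $\Sigma$, choose a play that begins a shortest path to $\Sigma$. The resulting chain has $\Sigma$ as its only terminal set. Hence its expected total payoff over $n$ rounds is within a constant of $n\,u(x)$, from any initial state.

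Each $z\in C$ is a convex combination of at most three such points $u(x)$. The routine for $z$ waits $r$ rounds to learn the state, and then follows the corresponding rules for the corresponding fractions of the time. This gives (F2).

It remains to check that $\Sigma$ can be reached. If $\epsilon>0$, every $r$-step transition has probability at least $\epsilon^{2r}$. This also gives geometric convergence to the stationary distribution at a rate depending only on $r$ and $\epsilon$, which proves (a). If $\epsilon=0$ and all of Y's probabilities lie in $(0,1)$, then X can again reach every state in $r$ steps.

Now let Y use a memory-one plan $\mathbf q$ as in (b). If $(q_1,q_2)\ne(1,1)$ and $(q_3,q_4)\ne(0,0)$, then X can make Y switch her play, in either direction, with positive probability. So all four outcomes can be reached.

Otherwise, either $q_3=q_4=0$ with $q_1,q_2<1$, or $q_1=q_2=1$ with $q_3,q_4>0$. Then Y eventually settles on a fixed play, whatever X does. Only the two outcomes with that play can belong to $\Sigma$, and both can be reached. This proves (b).

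For (c), let $C$ be the convex hull of the expected average payoff pairs of the finitely many routines of length $h$. Any behavior of X during one period is a mixture of these routines, which gives (F1). Sharing the periods among at most three routines gives (F2). $\Box$

## 3. Constructing Optimal Strategies

Learners that respond well to bounded memory opponents, while meeting safety and self-play requirements, have been built by Powers and Shoham [12], Chakraborty and Stone [4], and DiGiovanni and Tewari [7]. We need a different target and must reach it exactly. We use a descending aspiration level, an idea that appears in Crandall [5].

Fix $m\ge2$ and put
$$\tau=m^{-2},\qquad f(a,b)=(a-R)-\tfrac1m(b-R). \tag{3.1}$$
On the unit square, $f$ and $g$ are bounded by $2$ in absolute value and have Lipschitz constant at most $2$.

A *candidate* consists of a level $\lambda\in3\tau\mathbb Z\cap[-3,3]$ and a routine of length $m!$. List the candidates by decreasing level, with the constant routine $c$ first at each level. Let $M$ be their number, and put $B=Mm^2$ and $N=Bm^6$.

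An *$m$-sweep* consists of $B$ *blocks* and has length $H_m=BN\,m!$. X begins with the first candidate. In each block he plays the current routine $N$ times and computes the realized average payoff pair $w$. The block *succeeds* if
$$g(w)\le\tau\qquad\text{and}\qquad f(w)\ge\lambda-\tau. \tag{3.2}$$
After a success he keeps the candidate, and after a failure he moves to the next one. If the list runs out, he defects for the rest of the sweep. The failed blocks make up at most the fraction $M/B=\tau$ of the sweep.

**Lemma 3.1** *Let $\bar z$ be the expected average payoff pair during an $m$-sweep, given the history before it.*

*(a) Against any strategy, $g(\bar z)\le3\tau$.*

*(b) Suppose Y is forgetful, $h$ divides both $m!$ and the length of the preceding history, and (F2) holds with $K/m!\le\tau/4$. Then $f(\bar z)\ge f(z_\kappa(Y))-40\tau$.*

*(c) If both players begin an $m$-sweep together, then $\bar z$ is within $10\tau$ of $(R,R)$.*

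**Proof:** (a) The successful blocks contribute at most $\tau$ to the average of $g$, and the failed ones at most $2\tau$. Any block after the list has run out has nonpositive conditional expectation of $g$, as in (1.5).

For the other parts, divide each block into its $N$ segments of length $m!$. For each segment take the conditional expectation of its average payoff pair, given the history at its start. Let $w'$ be the mean of these $N$ pairs.

Each coordinate of $w-w'$ is an average of $N$ martingale differences of variance at most $\frac14$. By Chebyshev's inequality, the event
$$|w-w'|\le\tau/4\quad\text{in every block} \tag{3.3}$$
fails with probability at most $8B/(N\tau^2)=8\tau$.

(b) Write $z^*=z_\kappa(Y)$. Consider the candidate whose routine is given by (F2) for $z^*$ and whose level satisfies $f(z^*)-3\tau<\lambda\le f(z^*)$. On the event (3.3), each block played with this candidate has $|w-z^*|\le\tau/2$ and so succeeds. Thus X never moves past it, and every successful block has $f(w)\ge f(z^*)-4\tau$.

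Allowing for the failures, the average of $f$ on this event is at least $f(z^*)-8\tau$. Off the event it is at least $f(z^*)-4$. Taking expectations gives (b).

(c) While both players hold the same candidate, symmetry and (1.1) give $w'=(s,s)$ with $s\le R$. On the event (3.3), each of them therefore finds $f(w)\le\tau/2$. So they fail together at every positive level and arrive together at level $0$ with the constant routine $c$.

From then on $w'=(R,R)$ and every block succeeds for both. The failed blocks, the successful blocks and the exceptional event contribute at most $\tau$, $\tau/4$ and $8\tau$ to the distance from $(R,R)$. $\Box$

**Proof of Theorem 1.4:** Put $t_2=0$ and $t_m=H_2H_3\cdots H_m$ for $m\ge3$. Both $t_m$ and $t_{m+1}$ are multiples of $H_m$. Between these times X plays successive $m$-sweeps. Since $H_m/t_m\to0$, an unfinished sweep does not affect the limiting averages. So Lemma 3.1(a) and (c) give the first two conditions of Definition 1.3.

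Let Y be forgetful, with $z^*=z_\kappa(Y)=(a^*,b^*)$. For large $m$, (F1) places $\bar z$ within $\tau$ of $C$. By Lemma 3.1(a) and Hoffman's bound, there is a point $(a',b')\in C\cap\{g\le0\}$ within $O(\tau)$ of $\bar z$. The constant does not depend on $m$ or on the history. Lemma 3.1(b) now gives
$$(a^*-a')+\tfrac1m(b'-b^*)\le O(m^{-2}).$$
Since $a'\le a^*$, we get $b'\le b^*+O(1/m)$ and $a'\ge a^*-O(1/m)$. By the definition of $z^*$ and compactness, $(a',b')\to z^*$, uniformly over histories. This proves the third condition. $\Box$

## 4. Competing Against a Population

It is convenient to work with the *losses* $L_{ij}=R-A_{ij}$. By (1.2),
$$L_{jk}+L_{kj}\ge0,\qquad\text{and so}\qquad \sum_{j,k}y_jy_kL_{jk}\ge0\ \text{ whenever all }y_j\ge0. \tag{4.1}$$

Let $j$ be forgetful, with polygon $C_j$, and write $z_\kappa(j)=(a_j,b_j)$. Linear programming duality provides a multiplier $\nu_j\ge0$ such that
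$$a-\nu_j\,g(a,b)\le a_j\qquad\text{for all }(a,b)\in C_j. \tag{4.2}$$
If strategy $0$ is $\kappa$-optimal, then $a_j=A_{0j}$. Substituting $(a,b)=(A_{kj},A_{jk})$ gives
$$L_{0j}\le L_{kj}-\nu_j(L_{jk}-\kappa L_{kj})\qquad\text{for all }k\in\mathcal I. \tag{4.3}$$
This also holds for $j=0$, with $\nu_0=0$, because strategy $0$ is of Nash type.

We regard (4.3) as a one-sided Press-Dyson equation for $j$. In Section 3 of [1], the equations of two competing zero-determinant strategies are solved simultaneously. The next lemma performs the same elimination over a whole population.

**Lemma 4.1** *Suppose that $L$ satisfies (4.1), and that the numbers $\ell_j$ and $\nu_j\ge0$ satisfy*
$$e_{kj}:=L_{kj}-\nu_jL_{jk}-\ell_j\ge0\qquad\text{for all }j,k\in\mathcal I.$$
*Put $\ell_\pi=\sum_j\pi_j\ell_j$ and $\nu_\pi=\sum_j\pi_j\nu_j$. Then $\ell_\pi\le L_{\pi\pi}$. If equality holds, then $\nu_\pi L_{\pi\pi}=0$, and $e_{kj}=0$ for all $j,k$ in the support of $\pi$.*

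**Proof:** Multiply $e_{kj}$ by $(1+\nu_k)\pi_k\pi_j$ and sum over $j$ and $k$. The terms $\nu_kL_{kj}$ and $-\nu_jL_{jk}$ cancel on exchanging the indices. After rearranging we obtain
$$(1+\nu_\pi)(L_{\pi\pi}-\ell_\pi)=\nu_\pi L_{\pi\pi}+\sum_{j,k}\nu_j\pi_j\,\nu_k\pi_k\,L_{jk}+\sum_{j,k}(1+\nu_k)\pi_k\pi_j\,e_{kj}.$$
All three terms on the right are nonnegative. $\Box$

For the necessity of (1.6) we need a competitor that resembles an equalizer but obtains a prescribed result against Y. Its fallback rule is in the spirit of Smale [15].

**Lemma 4.2** *Let Y be forgetful, let $(a,b)\in C$ with $b\le R$, and put $Z=\max(b,P)$. For each $\eta>0$ there is a periodically restarting strategy $k$ such that every opponent's payoff against $k$ lies in $[b-2\eta,\,Z+2\eta]$, and every payoff pair of $k$ against Y is within $\eta$ of $(a,b)$.*

**Proof:** By (F2), choose a routine for $(a,b)$ of length $n$ with $K/n\le\eta/2$. Let the period $H$ be a large multiple of $n$. In each period $k$ repeats the routine. After each repetition it computes $D$, the opponent's total payoff in this period minus $b$ times the number of rounds elapsed.

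The first time that $|D|>\eta H$, it switches to the following rule for the rest of the period. Let $D'$ be the opponent's total since the switch minus $Z$ times the number of rounds since the switch. Then $k$ intends $d$ when $D'>0$, and $c$ otherwise.

The opponent expects at most $P\le Z$ against $d$ and at least $R\ge Z$ against $c$. So the expectation of $(D')^2$ grows by at most $1$ per round, and the expectation of $|D'|$ is at most $\sqrt H$. Also $|D|\le\eta H+n$ up to the switch. This proves the first claim for large $H$.

If the routine were repeated against Y throughout the period, $D$ would be a martingale plus a drift of total size at most $\eta H/2$. By Kolmogorov's inequality, the probability of a switch is at most $4n/(\eta^2H)$. For large $H$ this proves the second claim. $\Box$

**Proof of Theorem 1.5:** (a) With $\kappa=0$, (4.3) is the hypothesis of Lemma 4.1 for $\ell_j=L_{0j}$. The conclusion is $A_{0\pi}\ge A_{\pi\pi}$.

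(b) The assumption $2P\le T+S$ implies that every payoff pair has sum at least $2P$.

*Necessity.* Let strategy $0$ be superior. With a single competitor $j$ we have $A_{0\pi}\ge A_{j\pi}$ for every $\pi$, and so
$$A_{00}\ge A_{j0}\qquad\text{and}\qquad A_{0j}\ge A_{jj}.$$
In particular $A_{j0}\le R$.

Now let $j$ repeat $m$-sweeps forever, with $\kappa=1$. It is forgetful by Proposition 1.2(c), and Lemma 3.1 gives
$$A_{00}\ge A_{j0}\ge A_{0j}-3\tau\ge A_{jj}-3\tau\ge R-13\tau.$$
Letting $m\to\infty$, we get $A_{00}=R$.

Next take Y, $(a,b)$ and $k$ as in Lemma 4.2. Then $A_{kk}\ge\max(b-2\eta,P)\ge Z-2\eta$. Apply superiority to the population in which Y has frequency $y\in(0,1)$ and $k$ has frequency $1-y$. Dropping the nonnegative payoff of Y against herself and letting $\eta\to0$, we get
$$(1-y)Z+y\,s_X\ge(1-y)^2Z+y(1-y)(a+b).$$
Thus $s_X\ge(1-y)(a+b-Z)$. As $y\to0$ this yields $s_X\ge a-(P-b)^+$, which proves (1.6).

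*Sufficiency.* Modify each pair $(a,b)$ by a transfer: if one coordinate is below $P$, raise it to $P$ and lower the other by the same amount. Call the result $(\hat a,\hat b)$. Both of its coordinates are at least $P$. This defines matrices $\hat A$ and $\hat L$. Since sums are unchanged, $\hat L$ satisfies (4.1) and $\hat L_{\pi\pi}=L_{\pi\pi}$.

For $j\in\mathcal J$, duality gives $\nu_j\ge0$ with
$$a-(P-b)^+-\nu_j(b-R)\le U(j)\qquad\text{on }C_j. \tag{4.4}$$
We claim that $\hat a-\nu_j(\hat b-R)\le U(j)$ on $C_j$.

Case (i) $a\ge P$: Here $\hat a=a-(P-b)^+$ and $\hat b\ge b$, so the claim follows from (4.4).

Case (ii) $a<P$: Here $\hat a=P$ and $\hat b\ge P$, so it suffices to show that $P+\nu_j(R-P)\le U(j)$. This follows by applying (4.4) to the point (1.5), whose second coordinate is at most $P$ and whose sum is at least $2P$.

Since $U(j)\le A_{0j}$, the claim gives $L_{0j}\le\hat L_{kj}-\nu_j\hat L_{jk}$ for all $k\in\mathcal I$. This also holds for $j=0$, with $\nu_0=0$, because $\hat A_{k0}\le\max(A_{k0},P)\le R$. Lemma 4.1, applied to $\hat L$ with $\ell_j=L_{0j}$, gives $L_{0\pi}\le L_{\pi\pi}$.

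(c) Let $\mathbf S_X=(R,S,T,P)$ and $\mathbf S_Y=(R,T,S,P)$. Let the extortioner $j$ and the equalizer $k$ have Press-Dyson vectors that are small positive multiples of
$$\tfrac12(\mathbf S_X-P\mathbf 1)-(\mathbf S_Y-P\mathbf 1)\qquad\text{and}\qquad R\mathbf 1-\mathbf S_Y,$$
respectively. Both are forgetful by Proposition 1.2(b). For every strategy $i$,
$$A_{ij}-P=\tfrac12(A_{ji}-P)\qquad\text{and}\qquad A_{ik}=R. \tag{4.5}$$
Put $V=\frac12(R+P)$. Then $A_{jj}=P$ and $A_{kj}=V$.

If strategy $0$ is good, then $A_{j0}<R$, since $(R,R)$ does not satisfy the first equation of (4.5). Hence $A_{0j}<V$. With $\pi_j=y$ and $\pi_k=1-y$,
$$A_{0\pi}-A_{\pi\pi}=y(A_{0j}-V)+y^2(V-P),$$
which is negative for small $y>0$. $\Box$

## 5. Dynamics Among Forgetful Strategies

When $\kappa>0$ the share $\pi_0$ need not increase. The multipliers supply a different Lyapunov function, namely $\nu_\pi/\pi_0$.

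**Lemma 5.1** *Let $0<\kappa\le1$ and $\beta>0$. Consider a payoff matrix with entries in $[0,1]$ and $L_{00}=0$, which satisfies (4.1) and (4.3) for $j,k\in\mathcal J$, with multipliers $\nu_j\ge0$. Assume that $L_{k0}\ge0$ for all $k$, and that $L_{k0}\ge\beta$ whenever $\nu_k>0$.*

*If $\pi_0(0)\ge\delta>0$ and $G\ge\max_k\nu_k/(\beta\delta)$, then for $t\ge0$ and $k\in\mathcal J$,*
$$\pi_0(t)\ge\delta e^{-2G},\qquad \pi_k(t)\le\delta^{-1}\pi_k(0)\exp\!\big(2G-L_{k0}\,\delta e^{-2G}\,t\big). \tag{5.1}$$

**Proof:** Put $y_k=\pi_k/\pi_0$ and $\nu_0=0$. By (1.3), $dy_k/dt=-y_k(L_{k\pi}-L_{0\pi})$. For $k\in\mathcal J$, averaging (4.3) gives
$$L_{k\pi}-L_{0\pi}\ \ge\ \pi_0L_{k0}+\sum_{j\in\mathcal J}\nu_j\pi_j(L_{jk}-\kappa L_{kj}). \tag{5.2}$$
Multiply by $\nu_ky_k$ and sum over $k$. Using (4.1), we get
$$\frac{d}{dt}\frac{\nu_\pi}{\pi_0}\ \le\ -\sum_k\nu_k\pi_kL_{k0}-\frac{1-\kappa}{\pi_0}\sum_{j,k}\nu_j\pi_j\,\nu_k\pi_k\,L_{jk}\ \le\ -\beta\,\nu_\pi .$$
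Since $\nu_\pi/\pi_0\ge0$, it follows that $\int_0^\infty\nu_\pi\,dt\le G$.

The sum in (5.2) is at least $-2\nu_\pi$. Therefore
$$y_k(t)\le y_k(0)\exp\Big(2G-L_{k0}\int_0^t\pi_0(s)\,ds\Big). \tag{5.3}$$
Summing over $k$, and including $y_0=1$, gives $1/\pi_0(t)\le e^{2G}/\pi_0(0)$. This is the first bound in (5.1). Substituting it into (5.3) gives the second. $\Box$

With errors, a bounded memory strategy must either waste some payoff or be exploitable.

**Lemma 5.2** *Given $\epsilon>0$ and $r$, there is $\beta_0\in(0,1]$ such that, for every memory $r$ strategy, either $a+b\le2R-\beta_0$ throughout $C$, or $C$ contains a point with $a\ge R+\beta_0$.*

**Proof:** Choose $\zeta\in(0,1)$ with $(1-\zeta)T+\zeta P>R$. If Y intends $c$ with probability at least $1-\zeta$ in every state, then $AllD$ earns at least $(1-\zeta)T+\zeta P$ against her.

Otherwise there is a state in which Y intends $d$ with probability greater than $\zeta$. That state has long run frequency at least $\epsilon^{2r}$, whatever X does. So throughout $C$,
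$$2R-a-b\ge\zeta\,\epsilon^{2r}\min(2R-T-S,\ 2R-2P).\qquad\Box$$

**Proof of Theorem 1.6:** By (1.2), any point of $C_j$ with $a>R$ has $g<0$. So if $j$ is a friend, then $C_j$ contains $(R,R)$ and contains no point with $a>R$. In particular, we may take $\nu_j=0$ in (4.2) for every friend.

Case (i) $\kappa>0$: Strategy $0$ is good, so $L_{k0}>0$ for every $k\in\mathcal J$ that is not a friend. By Lemma 5.1, $\pi_0$ is bounded away from zero and these strategies die out exponentially. Hence $L_{0\pi}$ is integrable on $[0,\infty)$.

Now $d\ln\pi_0/dt=L_{\pi\pi}-L_{0\pi}$ and $\ln\pi_0\le0$, so the nonnegative function $L_{\pi\pi}$ is integrable too. Its derivative is bounded, and so it tends to $0$.

Case (ii) $\kappa=0$: By Theorem 1.5(a), $\pi_0$ is nondecreasing. So it is a positive constant on the omega limit set of the orbit. That set is invariant, so at each of its points $\pi$ equality holds in Lemma 4.1, with $\ell_j=L_{0j}$. In particular $L_{k0}=e_{k0}=0$ for every $k$ in the support of $\pi$.

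We claim that $L_{\pi\pi}=0$. If $\nu_\pi>0$, this is part of Lemma 4.1. Suppose $\nu_\pi=0$, and let $k\in\mathcal J$ be in the support. Then $\nu_k=0$, and $e_{kk}=0$ says that $A_{kk}=A_{0k}$. The point $(A_{kk},A_{kk})$ lies in $C_k\cap\{g\le0\}$, so the tie-breaking rule gives
$$R=A_{k0}\le A_{kk}\le R.$$
Thus $A_{0k}=R$ on the support, and $L_{\pi\pi}=L_{0\pi}=0$.

By (4.1), $L_{\pi\pi}=0$ forces $L_{0k}+L_{k0}=0$ on the support. So every competitor in the support is a friend, which completes this case.

Finally, if $\epsilon>0$, then Lemma 5.2 and the first paragraph show that no bounded memory strategy is a friend. $\Box$

**Remark:** The strategies of Section 3 probe their opponents by defecting. When $\epsilon=0$ and $\kappa>0$, let X instead cooperate until Y first defects, and only then start the sweeps. This strategy is good and is never the first to defect.

A memory-one plan with $q_1<1$ almost surely sets off the sweeps, and it cannot be a friend. By Proposition 1.2(b) it is forgetful unless it has the form $(q_1,1,0,0)$. So X goes to fixation from any positive share against any finite set of non-agreeable plans not of that form. This is a global counterpart of Theorem 4.7 of [1].

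**Proof of Theorem 1.7:** Take $\kappa=\frac12$, and let strategy $0$ repeat $m$-sweeps forever, for a large $m$ to be chosen. All of the following estimates are uniform over memory $r$ competitors.

Applying (4.2) to the point (1.5) gives $\nu_j\le\nu^*:=2/(R-P)$. By Lemma 3.1, Proposition 1.2(a) and (4.2), for large $m$,
$$|A_{00}-R|\le10\tau,\qquad a_j-\tfrac1m-40\tau\le A_{0j}\le a_j+3\nu^*\tau. \tag{5.4}$$

Put $\beta=\beta_0/4$. In the first alternative of Lemma 5.2 we have $L_{j0}+L_{0j}\ge\beta_0$, while Lemma 3.1(a) gives $L_{j0}\ge\frac12L_{0j}-3\tau$. Together these give $L_{j0}\ge\beta_0/3-2\tau$. In the second alternative $a_j\ge R+\beta_0$, and so $L_{j0}\ge-L_{0j}\ge\beta_0-\frac1m-40\tau$. In both cases $L_{j0}\ge\beta$ for large $m$.

Let $A^*$ be obtained from $A$ by replacing $A_{00}$ with $R$ and each $A_{0j}$ with $a_j$. Lemma 5.1 applies to $A^*$ with $G=\nu^*/(\beta\delta)$. Summing the second bound of (5.1) over $k$, we find a time $t_*$, independent of $m$ and of the competitors, at which the solution for $A^*$ has $\pi_0\ge1-\beta/16$.

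Put $\eta=\beta e^{-4t_*}/32$. By (5.4), we can choose $m$ so that the entries of $A$ are within $\eta$ of those of $A^*$. Let $A'$ be any matrix whose entries are within $\eta$ of those of $A$.

In the $\ell^1$ norm on the simplex, the vector field (1.3) for $A^*$ has Lipschitz constant at most $4$, in any dimension. The field for $A'$ differs from it by at most $4\eta$. By Gronwall's inequality, solutions with the same initial point differ at time $t_*$ by at most $\eta e^{4t_*}$. So the solution for $A'$ reaches the region $\pi_0\ge1-\beta/8$. In that region, for every $k\in\mathcal J$,
$$A'_{0\pi}-A'_{k\pi}\ge\beta\pi_0-(1-\pi_0)-4\eta\ge\beta/2.$$
Hence the solution stays there and $\pi_0\to1$. $\Box$

**Remark:** Theorem 1.7 covers small complexity costs. It also covers matches of sufficiently great finite length, and discount factors sufficiently near $1$. Indeed, the transition bound $\epsilon^{2r}$, applied to the state at successive restarts, makes those average payoffs converge to the long term ones uniformly over memory $r$ competitors. The automaton is very large, and we have not tried to make it efficient.

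We conclude by showing that neither forgetfulness in Theorem 1.6 nor the threshold $\delta$ in Theorem 1.7 can simply be dropped. Say that strategy $0$ *prevails* over $\mathcal J$ if $\pi_0(0)>0$ always implies that $\pi_0$ is bounded away from zero and $A_{\pi\pi}\to R$.

**Proposition 5.3** *(a) If $\epsilon=0$, then no strategy prevails over every finite set of memory-one strategies.*

*(b) If $\epsilon>0$, then no bounded memory strategy, and no periodically restarting strategy, prevails over $AllD$.*

**Proof:** (a) Suppose that strategy $0$ does. It must earn at least $R$ against $Grim$ with initial cooperation, for otherwise the $Grim$ vertex is an attractor. So it is almost surely never the first to defect. It therefore earns exactly $R$ against $k=AllC$ with initial cooperation.

Let $j$ be the extortioner of (4.5). Against $j$ alone, $L_{\pi\pi}\ge\pi_j^2(R-P)$, so prevailing forces $\pi_j\to0$. This requires $A_{j0}\le A_{00}\le R$, and so $A_{0j}\le V$.

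The plan $j$ is not agreeable, so $A_{jk}>R=A_{kk}$. By (4.5), $A_{kj}>V>A_{jj}$. Thus $j$ and $k$ have a mixed equilibrium that is linearly stable along their edge. There $A_{0\pi}<A_{k\pi}=A_{\pi\pi}$, so strategy $0$ dies out from all nearby initial states. This is a contradiction.

(b) To prevail, strategy $0$ must earn at least $P$ against $AllD$, and so must intend $c$ with long run frequency zero. Because of the errors, every memory state, or every history within a period, has positive frequency. Hence, apart from finitely many initial rounds, the strategy always intends $d$. Then $A_{\pi\pi}=P$ for every $\pi$. $\Box$
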